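# How conservative are convex order credible bounds when the model is Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Kriging model, the probability of failure of a simulated product is a random variable with an intractable distribution. Bernard and Leduc bounded its quantiles through the convex order, using only the Kriging mean and variance. Their argument does not use the fact that the process is jointly Gaussian. We determine how much can be gained from this fact when the correlations are left arbitrary. We first give a new bound, computed from the same inputs, which is never worse and is strictly better under a mild condition. We then identify the largest possible gain. As $\alpha\to0$, the worst Gaussian probability of exceeding the convex order bound of nominal risk $\alpha$ can be as small as $(1+o(1))\,\alpha\log\log(1/\alpha)/(4\sqrt{\pi\log(1/\alpha)})$, and no smaller. The credible bound itself can be divided by two asymptotically, and by no more. Finally, for arbitrary marginals, we determine the worst Gaussian tail probability up to an iterated logarithm.

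## 1 Introduction

The reliability of a manufactured product is often assessed with a simulation code $g:\mathbb X\subset\mathbb R^d\to\mathbb R$, whose input fluctuates according to a known law $P_X$. The product fails when the output lies above a threshold $T$. When only $n$ runs of the code are affordable, Kriging replaces $g$ by a Gaussian process $\xi_n$ with mean $m_n$ and variance $\sigma_n^2$. The probability of failure becomes the random variable
$$S_n=\int_{\mathbb X}\mathbf 1_{\xi_n(x)>T}\,P_X(dx).$$
Simulating $S_n$ is expensive, whereas $p_n(x)=\mathbb P(\xi_n(x)>T)$ is cheap to evaluate. One therefore looks for credible bounds that depend on $p_n$ alone.

Auffray, Barbillon and Marin [1] obtain such a bound from Markov's inequality. Bernard and Leduc [3] improve it. They show that $S_n$ is dominated in the convex order by the variable $R_n=P_X(p_n>U)$ of [10], where $U$ is uniform on $[0,1]$, and they deduce that
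$$F_{S_n}^{-1}(1-\alpha)\le\int_{\mathbb X}\min\Big(1,\frac{p_n(x)}{\alpha}\Big)P_X(dx).\tag{1}$$
They point out that this holds for any prior. The prior used in practice, however, is Gaussian. *How much can (1) be improved by using this fact, without computing any correlation?* The convex order inequality itself cannot be improved, because $R_n$ has the law of $S_n$ for a perfectly correlated Gaussian process. We show that its consequence (1) can be, and we find the largest possible improvement, with sharp asymptotic constants.

The closest earlier results are the following. For finitely many arbitrarily dependent events, the counterpart of (1) is Rüger's bound [11], and it is attained by a suitable coupling (see [8, Section 5]). Applying such bounds conditionally on a factor is an idea of [5] and [2]. There the joint law of each term with the factor is known, whereas here it is not. Worst cases over Gaussian correlation matrices have recently been studied for the false discovery rate by Lei [7] and by Lyu and Wang [9]. The integrand in (7) below also occurs in Lei's one-sided lower bound, which he shows to be asymptotically sharp among one-factor models. Our upper bounds cover all correlation structures. A gain of a square root of a logarithm over Markov's inequality is also known for functions smoothed by the Ornstein–Uhlenbeck semigroup [4, 6], but $S_n$ need not have such regularity.

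Section 2 states the problem, and Section 3 gives the new bound. Section 4 contains the main results, on the largest possible gain. Section 5 treats an arbitrary function $p_n$. We conclude in Section 6, and all proofs are gathered in Section 7.

## 2 A first bound

### 2.1 Gaussian models with given marginals

We assume throughout that $P_X$ has no atoms. Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function, and let $z_a=\bar\Phi^{-1}(a)\in[-\infty,\infty]$. A *profile* is a Borel function $p:\mathbb X\to[0,1]$ which is not almost everywhere zero. It plays the role of $p_n$, and we write $t(x)=z_{p(x)}$.

Let $\mathcal G$ be the class of jointly measurable centered Gaussian processes on $\mathbb X$ with unit variances. For $Z\in\mathcal G$, set
$$H_x=\{Z(x)>t(x)\},\qquad S=\int_{\mathbb X}\mathbf 1_{H_x}\,P_X(dx).$$
When $p=p_n$, these variables $S$ are exactly the failure probabilities of the Gaussian processes $m_n+\sigma_nZ$ with the given Kriging mean and variance.

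**Definition 2.1.** For $s\in(0,1]$ and $\alpha\in(0,1)$, let
$$\Pi(p,s)=\sup_{Z\in\mathcal G}\mathbb P(S\ge s),\qquad Q(p,\alpha)=\sup_{Z\in\mathcal G}F_S^{-1}(1-\alpha).$$

Thus $Q(p,\alpha)$ is the best upper credible bound that can be computed from $p$ for a Gaussian model. Lower credible bounds are obtained on replacing $(p,Z,S)$ by $(1-p,-Z,1-S)$.

### 2.2 The convex order bound

Write $\gamma(p,\alpha)=\int\min(1,p/\alpha)\,dP_X$, so that (1) gives $Q\le\gamma$. We shall need the form of this bound for tail probabilities. Let $A=\{S\ge s\}$. For every event $E$, Fubini's theorem gives
$$s\,\mathbb P(A\cap E)\le\int\mathbb P(A\cap E\cap H_x)\,P_X(dx).\tag{2}$$
For a Borel function $f:\mathbb X\to[0,1]$, define
$$B(f,s)=\max\Big\{a\in[0,1]:\ as\le\int\min(a,f)\,dP_X\Big\}.\tag{3}$$
By concavity, the set in (3) is the interval $[0,B(f,s)]$. Moreover $B$ is nondecreasing in $f$, and $B(f,s)\le s^{-1}\int f\,dP_X$. Taking for $E$ the sure event in (2) yields
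$$\Pi(p,s)\le B(p,s).\tag{4}$$
We have $B(p,\gamma(p,\alpha))=\alpha$ as soon as $P_X(0<p<\alpha)>0$.

### 2.3 Limits

The following informal picture explains the results. To approach equality in (4) at level $\alpha$, the events $H_x$ of probability at least $\alpha$ must nearly contain $A$, and the rarer ones must cover $A$ evenly without leaving it. In a Gaussian model, each $H_x$ is a half-space. A half-space of probability $\alpha$ has most of its mass within a distance of order $1/z_\alpha$ from its boundary. A much rarer half-space spreads its mass over a distance of order one in the same direction, whatever its orientation. Very rare half-spaces therefore cannot fill a thin layer efficiently.

## 3 An alternative bound

If $Z(x)$ and $Z(x_0)$ have correlation $\rho$, the probability that $Z(x)>t$ given $Z(x_0)=u$ is
$$q(t,\rho,u)=\mathbb P\big(\rho u+\sqrt{1-\rho^2}\,N>t\big),$$
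where $N$ is standard normal. We shall see that, for every $\rho$, it is at most
$$k(t,u)=\begin{cases}\bar\Phi\big(\sqrt{t^2-u^2}\big)&\text{if }t>|u|,\\ 1&\text{otherwise.}\end{cases}$$
Set $p^{[u]}(x)=k(t(x),u)$ and
$$\tilde p_s(x)=\int_{t(x)}^\infty B(p^{[u]},s)\,\phi(u)\,du\ \le\ p(x).\tag{5}$$

**Proposition 3.1.** *For every profile $p$ and every $s\in(0,1]$,*
$$\Pi(p,s)\le B(\tilde p_s,s)\le B(p,s).\tag{6}$$

Like (1), this bound depends only on the law of $p(X)$ for $X\sim P_X$. It requires neither a covariance matrix nor a simulated trajectory. The improvement is strict under a weak condition.

**Proposition 3.2.** *Let $\alpha\in(0,1/2]$, and assume that $P_X(\alpha-\eta<p<\alpha)>0$ for every $\eta>0$. Then $B(\tilde p_s,s)<\alpha$ for some $s<\gamma(p,\alpha)$. In particular, $Q(p,\alpha)<\gamma(p,\alpha)$.*

The assumption holds, for instance, if the support of $P_X$ is connected and $p$ is continuous on it, with values on both sides of $\alpha$.

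## 4 The largest possible gain

### 4.1 Gain on the risk

The bound $\gamma(p,\alpha)$ has nominal risk $\alpha$. Its worst risk among Gaussian models is $\Pi(p,\gamma(p,\alpha))$. We ask how small the latter can be, and set
$$\mathcal R(\alpha)=\inf_p\ \Pi\big(p,\gamma(p,\alpha)\big),\qquad \psi(\alpha)=\int_{z_\alpha}^\infty\min\Big(\phi(u),\frac{\alpha}{\sqrt{2\pi}}\Big)du.\tag{7}$$
Our main result is the following.

**Proposition 4.1.** *For every $\alpha\in(0,1/2]$, we have $\mathcal R(\alpha)\le\psi(\alpha)$. As $\alpha\to0$,*
$$\mathcal R(\alpha)\sim\psi(\alpha)\sim\alpha\,\frac{\log\log(1/\alpha)}{4\sqrt{\pi\log(1/\alpha)}}.$$

The convex order bound can thus overstate the risk by an unbounded factor, for all Gaussian correlation structures at once. The upper estimate comes from Proposition 3.1. Hence the explicit bound (6) achieves the largest possible gain asymptotically, constant included.

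The gain grows slowly. With $u_\alpha=\sqrt{2\log(1/\alpha)}$ and $\alpha\le1/2$, we have
$$\psi(\alpha)=\frac{\alpha\,(u_\alpha-z_\alpha)}{\sqrt{2\pi}}+\bar\Phi(u_\alpha),\tag{8}$$
which gives the following rounded values.

| $\alpha$ | $0.05$ | $0.025$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| $\psi(\alpha)/\alpha$ | $0.46$ | $0.43$ | $0.35$ | $0.27$ |

### 4.2 Gain on the credible bound

In contrast, the gain on the credible bound itself remains bounded.

**Proposition 4.2.** *For every $\alpha\in(0,1/2]$,*
$$\frac{\alpha}{\alpha-\log(1-\alpha)}\ \le\ \inf_p\frac{Q(p,\alpha)}{\gamma(p,\alpha)}\ \le\ \frac12\bigg(1+\sqrt{\frac{\psi(\alpha)}{\alpha}}\bigg).$$
*In particular, the infimum tends to $1/2$ as $\alpha\to0$.*

For example, no upper bound of risk $0.025$ that uses only $p_n$ and is valid for all Gaussian models can be smaller than $0.496$ times the bound (1).

**Remark 4.1.** These results are not caused by discontinuities or by ties.

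1. Propositions 4.1 and 4.2 remain true if the infima are restricted to continuous profiles.
2. Each lower bound on $\Pi(p,s)$ proved in this paper also holds for processes $Z$ with continuous paths, once $s$ is replaced by any smaller number.
3. Proposition 4.1 remains true with the event $\{S>\gamma(p,\alpha)\}$, if the infimum is taken over profiles with $P_X(0<p<\alpha)>0$.

## 5 The case of an arbitrary profile

We now estimate $\Pi(p,s)$ for each fixed $p$. Let $p^*$ be the nonincreasing rearrangement of $p$ under $P_X$, taken left-continuous on $(0,1]$, with $p^*(0)=1$. Let $t^*(v)=z_{p^*(v)}$.

For $u<w$, the quantity
$$\kappa(t;u,w)=\max_{|\rho|\le1}\int_u^w q(t,\rho,y)\,\phi(y)\,dy$$
is the largest mass that a half-space of threshold $t$ can place in the layer $\{u<N\le w\}$. We set $\kappa=0$ if $u\ge w$. For $0\le r<s$ and $w\ge0$, let
$$K(r,w)=\frac1{s-r}\int_s^1\kappa\big(t^*(v);t^*(r),w\big)\,dv,$$
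and define
$$\Lambda=\Lambda(p,s)=\max\Big\{p^*(s),\ \sup_{0\le r<s,\ w\ge0}\min\big(\bar\Phi(w),K(r,w)\big)\Big\}.$$

**Proposition 5.1.** *For every profile $p$ and every $s\in(0,1]$,*
$$0.3\,\Lambda\ \le\ \Pi(p,s)\ \le\ 12\,\Lambda\,\Big\lceil\log_2\Big(2+\sqrt{8\log(1/\Lambda)}\Big)\Big\rceil,$$
*where the right-hand side is read as $0$ when $\Lambda=0$.*

Up to a factor of order $\log\log(1/\Lambda)$, the optimization over all correlation functions is therefore reduced to a formula involving only bivariate normal probabilities. By Proposition 4.1, the bound (4) does not have this accuracy.

## 6 Conclusion and perspectives

Joint Gaussianity carries information about a probability of failure even when no correlation is specified. For small $\alpha$, it can reduce the risk attached to the convex order bound by a factor asymptotic to $4\sqrt{\pi\log(1/\alpha)}/\log\log(1/\alpha)$, and the bound itself by a factor asymptotic to two. Neither factor can be improved. A larger reduction of the upper credible bound must use the posterior covariance.

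Two questions remain open. We have not determined the exact order of $\Pi(p,s)$ for every individual profile, since Proposition 5.1 leaves an iterated logarithm. We have also not measured the gain provided by (6) on industrial models. Proposition 3.2 shows that it is usually positive, but it may be small.

## 7 Proofs

### Preliminaries

The Mills ratio $M=\bar\Phi/\phi$ is decreasing on $\mathbb R$ and satisfies the classical bounds
$$\frac1{1+y}\le M(y)\le\frac1y\qquad(y\ge0).\tag{9}$$
Its monotonicity also gives $\bar\Phi(y)\le\frac12e^{-y^2/2}$ for $y\ge0$.

Since $P_X$ is an atomless Borel probability, Ryff's theorem [12] provides a measurable map $V:\mathbb X\to(0,1)$, uniform under $P_X$, such that $p=p^*\circ V$ almost everywhere. Changing $p$ on a null set, we may assume that this holds everywhere.

**Lemma 7.1.**

*(i) For all $t$, $u$ and $|\rho|\le1$, we have $q(t,\rho,u)\le k(t,u)$.*

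*(ii) Let $0\le w<t<\infty$ and $u\ge w$. With $\tau=\sqrt{t^2-w^2}$ and $\lambda=w(u-w)$,*
$$q(t,w/t,u)=\bar\Phi\Big(\tau-\frac\lambda\tau\Big)\ge\bar\Phi(t)\,e^{w^2/2+\lambda}\,\frac{M(\tau)}{M(t)}\,e^{-\lambda^2/(2\tau^2)}.$$
*Moreover, $q(t,w/t,u)\ge\bar\Phi(t)\,e^{w^2/2}$.*

*Proof.* For (i), we may assume $|u|<t<\infty$. If $|\rho|=1$, then $q=0$. Otherwise $q=\bar\Phi\big((t-\rho u)/\sqrt{1-\rho^2}\big)$, and the claim follows from $t-\rho u>0$ and
$$(t-\rho u)^2-(1-\rho^2)(t^2-u^2)=(\rho t-u)^2\ge0.$$

For (ii), with $\rho=w/t$ the argument of $\bar\Phi$ equals $(t^2-wu)/\tau=\tau-\lambda/\tau$. The first inequality follows from $M(\tau-\lambda/\tau)\ge M(\tau)$ and
$$t^2-(\tau-\lambda/\tau)^2=w^2+2\lambda-\lambda^2/\tau^2.$$
Finally, $q\ge\bar\Phi(\tau)=\bar\Phi(t)e^{w^2/2}M(\tau)/M(t)$, and $M(\tau)\ge M(t)$. ∎

All our lower bounds come from one construction.

**Lemma 7.2.** *We have $\Pi(p,s)\ge p^*(s)$. Moreover, let $0\le r<s$ and $s_j=r+j(s-r)$, and let $m\ge1$ be the largest integer with $s_m\le1$. Put $t_j=t^*(s_j)$ and $p_j=p^*(s_j)$. For any $\rho_1,\dots,\rho_m\in[0,1]$,*
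$$\Pi(p,s)\ge\int_{t^*(r)}^\infty\big(1-e^{-\Sigma(u)}\big)\phi(u)\,du,\qquad\Sigma(u)=\sum_{j=1}^mq(t_j,\rho_j,u).\tag{10}$$
*For every nonincreasing function $f\ge0$ on $[s,1]$,*
$$\sum_{j=1}^mf(s_j)\ge\frac1{s-r}\int_s^1f(v)\,dv.\tag{11}$$

*Proof.* Let $N,N_1,\dots,N_m$ be independent standard normal variables. For the process $Z\equiv N$, the event $\{N>t^*(s)\}$ implies $S\ge s$. This gives the first claim.

Next let $Z_j=\rho_jN+\sqrt{1-\rho_j^2}\,N_j$. Put $Z(x)=Z_j$ if $s_{j-1}<V(x)\le s_j$ with $1\le j\le m$, and $Z(x)=N$ elsewhere. If $N>t^*(r)$ and $Z_j>t_j$ for some $j$, then $S\ge r+(s-r)=s$. Given $N=u$, such an index $j$ exists with probability
$$1-\prod_j\big(1-q(t_j,\rho_j,u)\big)\ge1-e^{-\Sigma(u)}.$$
This proves (10). Inequality (11) holds because the intervals $[s_j,s_{j+1})$, $1\le j\le m$, cover $[s,1]$. ∎

### Proof of Proposition 3.1

Fix $Z\in\mathcal G$ and $x_0\in\mathbb X$. Let $A=\{S\ge s\}$ and $a(u)=\mathbb P(A\mid Z(x_0)=u)$. By Lemma 7.1(i), for every $x$ and every Borel set $C\subset\mathbb R$,
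$$\mathbb P\big(A\cap H_x\cap\{Z(x_0)\in C\}\big)\le\int_C\min\big(a(u),p^{[u]}(x)\big)\phi(u)\,du.$$
Inserting this in (2) with $E=\{Z(x_0)\in C\}$, we get
$$\int_Cs\,a(u)\,\phi(u)\,du\le\int_C\Big(\int\min\big(a(u),p^{[u]}\big)dP_X\Big)\phi(u)\,du.$$
As $C$ is arbitrary, (3) shows that $a(u)\le B(p^{[u]},s)$ for almost every $u$. The right-hand side is a nondecreasing function of $|u|$, hence measurable. Integrating over $u>t(x_0)$ gives
$$\mathbb P(A\cap H_{x_0})\le\tilde p_s(x_0).$$
This holds for every $x_0$, so (2) yields $s\,\mathbb P(A)\le\int\min(\mathbb P(A),\tilde p_s)\,dP_X$. Therefore $\mathbb P(A)\le B(\tilde p_s,s)$. The second inequality of (6) follows from $\tilde p_s\le p$. ∎

### Proof of Proposition 3.2

Write $z=z_\alpha\ge0$ and $\gamma=\gamma(p,\alpha)$. Let $z<t<\infty$ and $\tau=\sqrt{t^2-z^2}$. For independent standard normal variables, the quadrant $\{N_1>\tau,\ N_2>z\}$ is contained in the half-plane $\{\tau N_1+zN_2>t^2\}$ and has strictly smaller probability. Hence $k(t,z)<\bar\Phi(t)/\alpha$.

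If $t\le z$ or $t=\infty$, then $k(t,z)=\min(1,\bar\Phi(t)/\alpha)$. The assumption on $p$ thus gives $\int p^{[z]}dP_X<\gamma$.

For every $t$, we have $k(t,u)\downarrow k(t,z)$ as $u\downarrow z$. So there are $z'>z$ and $\theta\in(0,1)$ such that $\int p^{[u]}dP_X\le\theta^2\gamma$ for $u\in[z,z']$. For these $u$ and for $s\in[\theta\gamma,\gamma]$, it follows that $B(p^{[u]},s)\le\theta$. Consequently,
$$\tilde p_s(x)\le p(x)-(1-\theta)\big(p(x)-\bar\Phi(z')\big)\qquad\text{whenever }\bar\Phi(z')<p(x)<\alpha.$$
This set of points has positive measure. Thus $\int\min(\alpha,\tilde p_s)\,dP_X\le\alpha\gamma-c$, with $c>0$ independent of $s$. For $s<\gamma$ close enough to $\gamma$, this is less than $\alpha s$, which means that $B(\tilde p_s,s)<\alpha$. Proposition 3.1 then gives $Q(p,\alpha)\le s$. ∎

### Proof of Proposition 4.1

Write $z=z_\alpha$.

▷ *Asymptotics of $\psi$.* We have $\phi(u_\alpha)=\alpha\phi(0)$ and $u_\alpha>z\ge0$. This gives (8), and also $\psi(\alpha)<\alpha$. By (9), $\bar\Phi(u_\alpha)\le\alpha\phi(0)/u_\alpha$ and $u_\alpha^2-z^2=2\log z+O(1)$ as $\alpha\to0$. Hence
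$$\psi(\alpha)\sim\alpha\,\phi(0)\,\frac{\log z}{z}\sim\alpha\,\frac{\log\log(1/\alpha)}{4\sqrt{\pi\log(1/\alpha)}}.\tag{12}$$

▷ *Upper bound.* Let $h\in(0,1)$ and $\varepsilon\in(0,\alpha)$. Take $p=\alpha$ on a set of measure $h$, and $p=\varepsilon$ elsewhere. Then
$$\gamma(p,\alpha)=h+\ell,\qquad\text{where }\ell=(1-h)\varepsilon/\alpha.$$
Let $\delta\in(0,1]$ and $s=h+\delta\ell$. The number $a=B(p^{[u]},s)$ satisfies $as\le ha+(1-h)k(z_\varepsilon,u)$, so that
$$B(p^{[u]},s)\le\frac1\delta\min\Big(1,\frac{\alpha\,k(z_\varepsilon,u)}{\varepsilon}\Big).$$
On $\{p=\alpha\}$ we therefore have $\tilde p_s\le\psi_\varepsilon/\delta$, where
$$\psi_\varepsilon=\int_z^\infty\min\Big(1,\frac{\alpha\,k(z_\varepsilon,u)}{\varepsilon}\Big)\phi(u)\,du.$$
Elsewhere $\tilde p_s\le\varepsilon$. Proposition 3.1 gives
$$\Pi(p,h+\delta\ell)\le\frac{h\psi_\varepsilon/\delta+\alpha\ell}{h+\delta\ell}.\tag{13}$$
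For fixed $u$, (9) shows that $k(z_\varepsilon,u)/\varepsilon\to e^{u^2/2}$ as $\varepsilon\to0$. By dominated convergence, $\psi_\varepsilon\to\psi(\alpha)$. Taking $h=1/2$ and $\delta=1$ in (13) and letting $\varepsilon\to0$, we obtain $\mathcal R(\alpha)\le\psi(\alpha)$.

▷ *Lower bound.* Let $p$ be any profile and $s=\gamma(p,\alpha)$. Put
$$L=\log z,\qquad b=\alpha/L,\qquad w=z_b.$$
We take $\alpha$ small, so that $w\ge z$, and we note that $w\sim z$. None of the error terms below depends on $p$.

Suppose first that $t^*(s)<\sqrt{w^2+L}$. By Lemma 7.2 and (9),
$$\Pi(p,s)\ge\bar\Phi\big(\sqrt{w^2+L}\big)\sim b\,e^{-L/2}=\frac{\alpha}{L\sqrt z}.$$
By (12), this exceeds $\psi(\alpha)$ for small $\alpha$.

Suppose now that $t^*(s)\ge\sqrt{w^2+L}$. Let $r$ be the largest $v\in[0,1]$ with $p^*(v)\ge b$, which exists by left-continuity. Then $r<s$ and $t^*(r)\le w$. Moreover,
$$\alpha s=\int_0^1\min(\alpha,p^*(v))\,dv\le\alpha r+b(s-r)+\int_s^1p^*(v)\,dv.$$
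We apply Lemma 7.2 with this $r$. The last display and (11) give
$$\sum_jp_j\ge\alpha-b=\alpha(1-1/L).$$
Choose $\rho_j=w/t_j$, with $\rho_j=0$ if $t_j=\infty$. Indices with $t_j=\infty$ have $p_j=0$ and play no role. For the others, $\tau_j=\sqrt{t_j^2-w^2}\ge\sqrt L$.

We claim that, for small $\alpha$ and $0\le\lambda\le L$,
$$\frac{M(\tau_j)}{M(t_j)}\,e^{-\lambda^2/(2\tau_j^2)}\ge e^{-1/(2L^2)}.\tag{14}$$
If $\tau_j\ge L^2$, this follows from $M(\tau_j)\ge M(t_j)$. If $\sqrt L\le\tau_j<L^2$, then (9) and $t_j\ge z$ show that the left-hand side is at least
$$\frac{z}{1+L^2}\,e^{-L/2}=\frac{\sqrt z}{1+L^2},$$
which exceeds $1$ for small $\alpha$. This proves (14).

Put $\theta=(1-1/L)\,e^{-1/(2L^2)}$, which tends to $1$. Lemma 7.1(ii) and (14) yield
$$\Sigma(w+\lambda/w)\ge y(\lambda):=\theta\,\alpha\,e^{w^2/2+\lambda}\qquad(0\le\lambda\le L).$$
Now $\alpha e^{w^2/2}=L\,\phi(0)M(w)\le L/z$. Hence $y(\lambda)\le1/L$ for $0\le\lambda\le L-2\log L$. For these $\lambda$ and $u=w+\lambda/w$, the inequality $1-e^{-y}\ge y(1-y)$ gives
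$$\big(1-e^{-\Sigma(u)}\big)\phi(u)\ge(1-1/L)\,\theta\,\alpha\,\phi(0)\,e^{-\lambda^2/(2w^2)}=(1-o(1))\,\alpha\,\phi(0).$$
These values of $u$ form an interval of length $(L-2\log L)/w\sim L/z$, contained in $[t^*(r),\infty)$. By (10) and (12), we conclude that $\Pi(p,s)\ge(1-o(1))\psi(\alpha)$, uniformly in $p$. ∎

### Proof of Proposition 4.2

▷ *Lower bound.* Let $\gamma=\gamma(p,\alpha)$ and $0<s<\gamma\alpha/(\alpha-\log(1-\alpha))$. Apply Lemma 7.2 with $r=0$ and all $\rho_j=0$. Since $\alpha\gamma\le\alpha s+\int_s^1p^*(v)\,dv$, inequality (11) gives
$$\sum_jp_j\ge\alpha(\gamma/s-1)>-\log(1-\alpha).$$
By (10), $\Pi(p,s)>\alpha$. Therefore $Q(p,\alpha)\ge s$.

▷ *Upper bound.* In (13), take $h=\varepsilon/(\alpha+\varepsilon)$. Then $\ell=h$ and $\gamma(p,\alpha)=2h$. If $\sqrt{\psi(\alpha)/\alpha}<\delta\le1$ and $\varepsilon$ is small enough, then $\psi_\varepsilon<\delta^2\alpha$, so that
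$$\Pi\big(p,(1+\delta)h\big)\le\frac{\psi_\varepsilon/\delta+\alpha}{1+\delta}<\alpha.$$
Hence $Q(p,\alpha)\le\frac12(1+\delta)\,\gamma(p,\alpha)$. It remains to let $\delta$ decrease to $\sqrt{\psi(\alpha)/\alpha}$. The limit $1/2$ follows from (12). ∎

### Proof of Remark 4.1

1. By Lusin's theorem, the profile used in (13) agrees with a continuous profile outside a set of measure at most $\eta\ell$, for any $\eta>0$. This replacement changes each of $S$, $Q$ and $\gamma$ by at most $\eta\ell$. For Proposition 4.1, use (13) with $\delta=1-2\eta$. In both propositions, let $\eta\to0$.

2. The processes of Lemma 7.2 have the form $Z(x)=\langle v(x),G\rangle$, where $G$ is a standard Gaussian vector and $v$ takes finitely many values, all unit vectors with nonnegative coordinates. Choose compact subsets of the level sets of $v$, of total measure at least $1-\eta$. Interpolate between them by a partition of unity. The resulting convex combination never vanishes, so it can be normalized. This gives a process of $\mathcal G$ with continuous paths, and $S$ changes by at most $\eta$.

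3. The upper bound is unaffected. If $P_X(0<p<\alpha)>0$, then $\gamma(p,\alpha')>\gamma(p,\alpha)$ for every $\alpha'<\alpha$. Hence $\sup_Z\mathbb P(S>\gamma(p,\alpha))\ge\mathcal R(\alpha')$, and we take $\alpha'=\alpha(1-\alpha)$. ∎

### Proof of Proposition 5.1

▷ *Lower bound.* We know that $\Pi(p,s)\ge p^*(s)$. Let $c=1-1/e$, so that $1-e^{-y}\ge c\min(1,y)$ for $y\ge0$, and $c/2>0.3$. Fix $r$ and $w$, and put $u=t^*(r)$. We may assume $u<w$. Note that $\kappa(t;u,w)$ is nonincreasing in $t$ and at most $\bar\Phi(t)$.

If $u\le0$, take all $\rho_j=0$ in Lemma 7.2. Then $\Sigma\equiv\sum_jp_j\ge K(r,w)$ by (11), and (10) gives $\Pi(p,s)\ge\frac c2\min(1,K(r,w))$.

If $u>0$, we have $q(t,\rho,y)\le q(t,|\rho|,y)$ for $y\in[u,w]$. We can thus choose $\rho_j\in[0,1]$ attaining $\kappa(t_j;u,w)$. The function $\Sigma$ is then nondecreasing. If $\Sigma(w)\ge1$, (10) gives $\Pi(p,s)\ge c\,\bar\Phi(w)$. Otherwise, (10) and (11) give
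$$\Pi(p,s)\ge c\int_u^w\Sigma(y)\phi(y)\,dy=c\sum_j\kappa(t_j;u,w)\ge c\,K(r,w).$$
In all cases $\Pi(p,s)\ge0.3\min(\bar\Phi(w),K(r,w))$.

▷ *Upper bound: setting.* Fix $Z\in\mathcal G$ and let $A=\{S\ge s\}$. Assume that $a=\mathbb P(A)>0$, and put
$$w'=z_{a/2}\ge0,\qquad J=\lceil\log_2(2+2w')\rceil,\qquad\eta=\frac1{12J},\qquad w=z_{\eta a}>w'.$$
We shall prove that $\Lambda\ge\eta a$. This suffices: the stated bound is obvious if $a\le\Lambda$, and otherwise $w'\le\sqrt{2\log(1/a)}\le\sqrt{2\log(1/\Lambda)}$.

Suppose, to the contrary, that $\Lambda<\eta a=\bar\Phi(w)$. Then
$$p^*(s)<\eta a,\qquad K(r,w)<\eta a\quad\text{for all }r\in[0,s).\tag{15}$$
On $A$, the mass missing from $\{V\le s\}$ is compensated in $\{V>s\}$, that is, $\int_{V\le s}\mathbf 1_{H_x^c}\,dP_X\le\int_{V>s}\mathbf 1_{H_x}\,dP_X$. For every event $A'\subset A$, it follows that
$$\int_{V\le s}\mathbb P(A'\setminus H_x)\,P_X(dx)\le\int_{V>s}\mathbb P(A'\cap H_x)\,P_X(dx).\tag{16}$$
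Let $\Delta(x)=\mathbb P(A\setminus H_x)$ and $I=\int_s^1p^*(v)\,dv$. We construct points $x_0,\dots,x_J$ such that $r_i=V(x_i)$ satisfies
$$0<s-r_i\le2^{-i}\,\frac{4I}{a},\qquad\Delta(x_i)\le\frac a4+3i\eta a.\tag{17}$$

▷ *Initial point.* By (16) with $A'=A$, we have $\int_{V\le s}\Delta\,dP_X\le I$. If $I=0$, then $a\le p^*(v)$ for almost every $v<s$. By left-continuity $a\le p^*(s)$, which contradicts (15). So $I>0$.

Taking $\rho=0$ in the definition of $\kappa$ shows that $K(0,w)\ge I/(2s)$. By (15), this implies $4I/a<s$. The set $\{s-4I/a<V<s\}$ therefore has measure $4I/a$, and it contains a point $x_0$ with $\Delta(x_0)\le a/4$.

▷ *Induction step.* Given $x_i$, let $A_i=A\cap\{t(x_i)<Z(x_i)\le w\}$. Then
$$\mathbb P(A\setminus A_i)\le\Delta(x_i)+\eta a,\qquad\mathbb P(A_i\cap H_x)\le\kappa\big(t(x);t^*(r_i),w\big).$$
By (16) and (15),
$$\int_{V\le s}\mathbb P(A_i\setminus H_x)\,P_X(dx)\le(s-r_i)K(r_i,w)\le(s-r_i)\,\eta a.$$
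Hence the set $\{(r_i+s)/2<V<s\}$ contains a point $x_{i+1}$ with $\mathbb P(A_i\setminus H_{x_{i+1}})\le2\eta a$. This point satisfies $\Delta(x_{i+1})\le\Delta(x_i)+3\eta a$, which establishes (17).

▷ *Contradiction.* For $i=J$, (17) gives $\Delta(x_J)\le a/2$. Thus $p(x_J)\ge a/2$, that is, $t^*(r_J)\le w'$. For $v\ge s$, (15) gives $t^*(v)>w>w'$. We use the last assertion of Lemma 7.1(ii) with $w'$ in place of $w$, then $\bar\Phi(w)\le\frac12\bar\Phi(w')$, and finally (9):
$$\kappa\big(t^*(v);t^*(r_J),w\big)\ge p^*(v)\,e^{w'^2/2}\big(\bar\Phi(w')-\bar\Phi(w)\big)\ge\frac{p^*(v)\,M(w')}{2\sqrt{2\pi}}\ge\frac{2^{-J}p^*(v)}{\sqrt{2\pi}}.$$
This is trivially true when $p^*(v)=0$. Integrating over $v\in[s,1]$ and using (17), we obtain
$$K(r_J,w)\ge\frac{a}{4\sqrt{2\pi}}>\frac a{12}\ge\eta a,$$
which contradicts (15). ∎
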